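# How Many Projections Does Inverse Optimal Transport Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimal transport (OT) seeks a cost matrix that explains an observed transport plan. Ma, Sun, Ye, Zha and Zhou formulated it as a convex problem with a user-chosen regularizer, which their main algorithm accesses through a proximal map. We determine the best convergence rate available to any deterministic algorithm with this access. For $n\times n$ costs bounded by $M$, the optimal error after $k\lesssim n^2$ proximal calls is $M^2\min\{1/k,\;n^2/k^3\}$, up to absolute constants, whenever this quantity is at most one. Thus acceleration is impossible during the first $n$ calls, and afterwards the optimal decay is cubic. The lower bound allows unlimited forward OT computations and holds for symmetric costs with zero diagonal. If some admissible cost fits the data exactly, the first regime persists and the second disappears. Each of our two upper bounds is also optimal, under its own hypothesis, among randomized algorithms.

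## 1 Introduction

**Inverse optimal transport.** Let $\hat\pi\in\mathbb R^{n\times n}$ be an observed probability matrix with positive marginals, and let $\Pi$ be the set of probability matrices with the same marginals. A cost matrix $c$ induces the entropy regularized plan
$$\pi^c=\arg\min_{\pi\in\Pi}\{\langle c,\pi\rangle+\psi(\pi)\},\qquad \psi(\pi)=\sum_{i,j}\pi_{ij}\log\pi_{ij}.$$
Computing $\pi^c$ is the *forward* problem. Ma et al. (2020) study the *inverse* problem
$$J^*=\min_c J(c),\qquad J(c)=F(c)+R(c),\qquad F(c)=\mathrm{KL}(\hat\pi,\pi^c). \tag{1}$$
Here $R$ is a proper closed convex function that encodes prior knowledge, often the indicator of a constraint set $C$. We assume that $R=+\infty$ outside $[-M,M]^{n\times n}$. The entropy weight $\varepsilon$ has been scaled to one, so $M$ bounds the ratio $|c_{ij}|/\varepsilon$ in the original units.

**Motivation.** A main attraction of the framework of Ma et al. is its modularity. Their matrix scaling algorithm alternates a Sinkhorn sweep with one evaluation of
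$$\mathrm{prox}_{\gamma R}(z)=\arg\min_c\Big\{R(c)+\frac1{2\gamma}\|c-z\|^2\Big\},$$
which is the Euclidean projection onto $C$ in the constrained case. They argue that this makes the inverse problem about as expensive as one forward problem. For a block coordinate variant they give a rate $O(D^2/k)$, where $D$ is at least of order $nM$. We ask how far such guarantees can be improved by any method that keeps this modularity.

**Approach.** The projection treats all entries of $c$ equally, while $F$ is sensitive mainly to entries that carry mass. Our lower bound exploits this mismatch. We build a simplex whose vertices are orthogonal on the heavy entries and form a chain on the light entries. Because of the chain, each projection reveals at most one new vertex. Because of the orthogonality, many vertices are needed to fit the data. For the matching upper bound we localize the optimal plan in Kullback–Leibler balls, whose Gaussian width is bounded independently of $n$.

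**Novelty and contributions.** Put
$$\rho_k=M^2\min\Big\{\frac1k,\ \frac{n^2}{k^3}\Big\}.$$

- For $k\le n^2/1200$, every deterministic algorithm with $k$ proximal calls has worst-case error $\Omega(\min\{1,\rho_k\})$, and error $O(\rho_k)$ is attainable (Theorem 11). There is *no logarithmic gap*.
- The hard costs are symmetric with zero diagonal, the class for which Ma et al. prove uniqueness. The marginals can be taken uniform when $M\ge50\log n$.
- With exact data, the optimal error is still of order $M^2/k$ for $M^2\le k\le n/48$, but $O(n\log(nM/\delta))$ projections reach accuracy $\delta$ (Theorem 12).
- Randomization improves neither the dimension-free bound $M^2/k$ nor the bound $D^2/k^3$ for costs of Frobenius norm at most $D$ (Theorems 13 and 14).

These results count calls to the regularizer. We make no claim about the running time of the cubic-rate algorithm.

**Organization.** Section 2 reviews earlier work. Section 3 sets up the model and proves the lower bound. Section 4 gives the algorithms, Section 5 combines the bounds, and Section 6 concludes. Appendix A treats randomized algorithms.

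## 2 Related Work

**Algorithms for inverse OT.** Convex estimation of a parametric cost goes back to the matching literature, for instance Dupuy and Galichon (2014). After Ma et al. (2020), linear convergence was proved for $\ell_1$ penalties (Carlier et al., 2023), for strongly convex penalties (Bao et al., 2025), and for convex constraints satisfying regularity conditions (Bao et al., 2026). The contraction factors depend on the instance. Uniform bounds follow from general methods: $O(n^2M^2/k^2)$ from accelerated proximal gradient (Beck and Teboulle, 2009), and $O(M^2/k)$ from conditional gradient (Jaggi, 2013). We know of no earlier lower bound on the number of proximal calls for (1).

**Oracle lower bounds.** Resisting oracles are due to Nemirovski and Yudin (1983). Guzmán and Nemirovski (2015) showed that the rate $1/k$ is nearly optimal for an *unknown* smooth objective on a high-dimensional cube. Woodworth and Srebro (2016) proved lower bounds for sums of unknown functions with proximal oracles. The use of orthogonal vertices to obstruct *linear minimization* oracles appears in Jaggi (2013) and Lan (2013). A projection can approximate linear minimization (Woodstock, 2025) and can involve all vertices at once, so that argument does not suffice here. The closest model we know is that of arXiv:2612.32206, which hides the feasible set behind a projection oracle for a known *nonconvex* objective. Our objective is known and convex.

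**Acceleration beyond $1/k^2$.** Ouyang (2026) obtained a $1/k^3$ rate for convex quadratics over the $\ell_1$ ball. Martínez-Rubio et al. (2026) and Loginov et al. (2026) obtained it for general smooth convex functions, up to logarithms, by combining level methods with slowly moving centers of nested convex sets. Section 4.2 applies their mechanism to the dual of (1), with the accelerated level step of Lan (2015) and the smoothing of Nesterov (2005). We add localization in shrinking Kullback–Leibler balls, which preserves the cubic rate despite the smoothing. We also use a center based on the Wills functional, which avoids logarithms.

## 3 Proposed Framework

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

An algorithm knows $\hat\pi$ and $M$. In one *call* it chooses $z$ and $\gamma>0$ and receives $c=\mathrm{prox}_{\gamma R}(z)$ and $R(c)$. All other computation is free. Its output $\hat c$ has error $J(\hat c)-J^*$. Let $\mathrm{Err}(n,M,k)$ be the smallest worst-case error, over all $\hat\pi$ and $R$, of a deterministic algorithm with $k$ calls.

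Both bounds use the function
$$L(c,\pi)=\langle c,\hat\pi-\pi\rangle+\psi(\hat\pi)-\psi(\pi),$$
which is affine in $c$ and concave in $\pi$.

**Lemma 1.** *For all costs $c,c'$ and all $\pi\in\Pi$,*
$$F(c)-L(c,\pi)=\mathrm{KL}(\pi,\pi^c), \tag{2}$$
$$F(c')\le L(c',\pi^c)+\tfrac12\|c'-c\|_\infty^2. \tag{3}$$
*In particular, $F=\max_{\pi\in\Pi}L(\cdot,\pi)$ is convex and 2-Lipschitz for $\|\cdot\|_\infty$.*

*Proof.* The optimality conditions give $\log\pi^c_{ij}=\alpha_i+\beta_j-c_{ij}$. Hence $\mathrm{KL}(\pi,\pi^c)-\psi(\pi)-\langle c,\pi\rangle$ is constant on $\Pi$, which proves (2). By (2) and Pinsker's inequality,
$$L(c',\pi)-L(c',\pi^c)=\langle c'-c,\pi^c-\pi\rangle-\mathrm{KL}(\pi,\pi^c)\le\tfrac12\|c'-c\|_\infty^2 .$$
Maximizing over $\pi$ gives (3). ∎

### 3.2 Heavy and Light Entries

**Definition 2.** A *frame* consists of a cost $c_0$ with $\|c_0\|_\infty\le M/2$, an observation $\hat\pi=\pi^{c_0}$, and $d$ *heavy* and $d'$ *light patterns*. The patterns are nonzero matrices with entries in $\{0,\pm1\}$ and pairwise disjoint supports, subject to three conditions:

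- Patterns of the same kind have supports of equal size.
- Heavy patterns have zero row and column sums.
- On the supports of the heavy patterns, $c_0=0$ and $\hat\pi$ equals a constant $p$.

We write $\mathcal U,\mathcal V$ for the spans of the heavy and light patterns, and $h,h'$ for the numbers of entries they cover. The $\hat\pi$-mass of the light entries is denoted by $\zeta$.

**Lemma 3.** *In a frame, the following statements hold.*

*(i) If $y\in\mathcal V$, then $F(c_0+y)\le\zeta e^{\|y\|_\infty}$.*

*(ii) If $U\in\mathcal U$ and $\|U\|_\infty\le1$, then $F(c)\ge p\,(\langle U,c-c_0\rangle-\|U\|^2)$ for every $c$.*

*Proof.* Since $F(c_0)=0$, (2) gives
$$F(c)=\max_{\pi\in\Pi}\{\langle c-c_0,\hat\pi-\pi\rangle-\mathrm{KL}(\pi,\hat\pi)\}.$$
Enlarging $\Pi$ to all probability matrices yields
$$F(c_0+y)\le\langle y,\hat\pi\rangle+\log\langle\hat\pi,e^{-y}\rangle\le\langle\hat\pi,e^{-y}-1+y\rangle,$$
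and (i) follows. For (ii), take $\pi=\hat\pi-pU\in\Pi$ and bound $\mathrm{KL}(\pi,\hat\pi)$ by the $\chi^2$ divergence $p\|U\|^2$. ∎

We need three frames, all with the same kind of heavy pattern. Split a block of $4q$ indices into pairs $P_1,\dots,P_q,Q_1,\dots,Q_q$. For a pair $P=(i,j)$ put $s_P=e_i-e_j$. The $q^2$ *block patterns* are
$$s_{P_i}s_{Q_j}^\top+s_{Q_j}s_{P_i}^\top,\qquad 1\le i,j\le q.$$
Each is symmetric, has zero diagonal and zero row sums, and has eight nonzero entries. Together they cover half of the block. In the examples, $n\ge24$ and $4q\le n/2$.

**Example 1 (Symmetric costs).** Let $c_0=0$ and $\hat\pi=\mu\mu^\top$. The positive probability vector $\mu$ is constant on the first $4q$ indices and has an arbitrarily small total mass, at most $1/2$, on the others. Take the block patterns of the first $4q$ indices as heavy patterns. The light patterns are $e_ie_j^\top+e_je_i^\top$ for $4q<i<j$. Then
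$$d=q^2,\qquad h=8q^2,\qquad ph\ge\tfrac18,\qquad h'=2d'\ge n^2/5,$$
and $\zeta$ is arbitrarily small.

**Example 2 (Uniform marginals).** Suppose $M\ge50\log n$. Partition the indices into $g=\lfloor n/(4q)\rfloor$ full blocks of size $4q$ and at most one smaller block. Let $c_0$ be $0$ within blocks and $M/2$ between blocks, and let $\hat\pi=\pi^{c_0}$ have uniform marginals. The heavy patterns are the block patterns of all full blocks. The light patterns are $e_ie_j^\top+e_je_i^\top$ for $i<j$ in different blocks.

By uniqueness of $\pi^{c_0}$, the matrix $\hat\pi$ is symmetric and constant on the union of the full diagonal blocks. For $i,j$ in different blocks, $\hat\pi_{ij}^2=e^{-M}\hat\pi_{ii}\hat\pi_{jj}\le e^{-M}/n^2$. Thus $\zeta\le ne^{-M/2}\le1/4$. The full blocks contain at least half of the indices, so
$$d\ge nq/8,\qquad h\le2nq,\qquad ph\ge\tfrac12(\tfrac12-\zeta)\ge\tfrac18,\qquad h'=2d'\ge n^2/2.$$

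**Example 3 (Exact data).** In Example 1, replace the light patterns by the rows $e_i\mathbf 1^\top$, $i>4q$. Then $d'\ge n/2$ and $h'\ge n^2/2$. Adding a constant to a row of $c$ does not change $\pi^c$, so $F=0$ on $\mathcal V$.

### 3.3 A Resisting Oracle for Projections

A resisting oracle usually picks arbitrary directions orthogonal to past queries. Our directions and their partial sums must also have small entries. The next lemma achieves this by a vertex argument in the style of Beck and Fiala (1981).

**Lemma 4.** *Suppose $d\ge4T$ and matrices $z_1,\dots,z_T$ are revealed one at a time. After seeing $z_t$, one can choose $u_t\in\mathcal U$ orthogonal to $z_1,\dots,z_t,u_1,\dots,u_{t-1}$ such that*
$$\|u_t\|_\infty\le1,\qquad\|u_t\|^2=h/4,\qquad\|u_1+\dots+u_t\|_\infty\le2\sqrt T.$$
*The same holds with $(\mathcal V,d',h')$ in place of $(\mathcal U,d,h)$.*

*Proof.* Identify $\mathcal U$ with $\mathbb R^d$ through the coefficients of the patterns. The squared coefficients of $u_1+\dots+u_{t-1}$ sum to $(t-1)d/4$. Hence at most $d/4$ coefficients exceed $\sqrt T$ in absolute value. Require $u_t$ to vanish at these coordinates.

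Together with orthogonality, this imposes at most $d/4+2T\le3d/4$ homogeneous linear equations. A vertex of the intersection of their solution space with $[-1,1]^d$ has at least $d/4$ coordinates equal to $\pm1$. Scale it down so that its squared coordinates sum to $d/4$. A coordinate of the partial sum changes only while its absolute value is at most $\sqrt T$, so it never exceeds $\sqrt T+1$. ∎

**Theorem 5.** *Take a frame with $d,d'\ge4T$, and put*
$$\Gamma=\frac{ph}{16}\min\Big\{1,\ \frac{M^2}{T},\ \frac{M^2h'}{256\,T^2h}\Big\}.$$
*For every deterministic algorithm making $T$ calls, there are polytopes*
$$C^-\subset C^+\subset(c_0+\mathcal U+\mathcal V)\cap[-M,M]^{n\times n}$$
*with the following properties.*

*(i) The algorithm receives the same answers under the constraints $C^-$ and $C^+$.*

*(ii) $F\ge\Gamma$ on $C^-$.*

*(iii) $C^+$ contains a point $c_0+y$ with $y\in\mathcal V$ and $\|y\|_\infty\le M/4$.*

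*Proof.* Define $a,b>0$ by
$$b=\frac M{8\sqrt T},\qquad a^2=\min\Big\{T,\ M^2,\ \frac{b^2h'}{4h}\Big\},$$
so that $\Gamma=pha^2/(16T)$. On receiving the query $z_t$, choose $u_t\in\mathcal U$ and $v_t\in\mathcal V$ by Lemma 4, applied to the sequence $z_i-c_0$. Put
$$w_t=c_0+au_t+b\big(v_1+\dots+v_{t-1}+\tfrac12v_t\big),$$
and answer with the projection of $z_t$ onto $C_t=\mathrm{conv}(w_1,\dots,w_t)$. After the last call, set
$$w_{T+1}=c_0+b(v_1+\dots+v_T),\qquad C^-=C_T,\qquad C^+=\mathrm{conv}(w_1,\dots,w_{T+1}).$$
The heavy entries of each vertex have absolute value at most $a\le M$. Its light entries differ from those of $c_0$ by at most $2b\sqrt T=M/4$. This proves the inclusion and (iii).

For (i), let $w=\sum_{i\le t}\lambda_iw_i$ be the answer to $z_t$, and let $s>t$. The difference $w_s-w_t$ involves only $u_j,v_j$ with $j\ge t$. It is therefore orthogonal to $z_t-c_0$ and to $w_i-c_0$ for $i<t$. Hence
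$$\langle z_t-w,\,w_s-w_t\rangle=-\lambda_t\langle w_t-c_0,\,w_s-w_t\rangle=-\lambda_t\Big(\frac{b^2h'}{16}-\frac{a^2h}4\Big)\le0.$$
Since $w$ is the projection onto $C_t$, we also have $\langle z_t-w,w_i-w\rangle\le0$ for $i\le t$. Adding the case $i=t$ to the display gives $\langle z_t-w,w_s-w\rangle\le0$. Thus $w$ is the projection of $z_t$ onto both $C^-$ and $C^+$.

For (ii), take $U=\frac a{2T}(u_1+\dots+u_T)$. Then $\|U\|_\infty\le a/\sqrt T\le1$ and $\|U\|^2=a^2h/(16T)$. Moreover, $\langle U,w_t-c_0\rangle=a^2h/(8T)$ for every $t\le T$. Lemma 3(ii) gives $F\ge\Gamma$ on $C^-$. ∎

**Corollary 6.** *Let $1\le k\le n^2/1200$. For every deterministic algorithm with $k$ calls, there are a positive $\hat\pi$ and a polytope $C$ of symmetric zero-diagonal matrices on which its error is $\gtrsim\min\{1,\rho_k\}$. If $M\ge50\log n$, the marginals can be uniform. If $k\le n/48$, the bound also holds with $J^*=0$, without the symmetry and uniformity requirements.*

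*Proof.* Regard the output $\hat c$ as one more query, and put $T=k+1\le n^2/600$. Use Example 1 with $q=\lceil2\sqrt T\rceil$ for the first claim. Use Example 2 with $q=\lceil32T/n\rceil$ for the second, and Example 3 with $q=\lceil2\sqrt T\rceil$ for the third. In each case
$$4q\le n/2,\quad d,d'\ge4T,\quad ph\ge\tfrac18,\quad h\le72\max\{n,T\},\quad h'\ge n^2/5.$$
Therefore $\Gamma\ge10^{-8}\min\{1,\rho_T\}$, and $\rho_T\ge\rho_k/8$.

Take $C=C^+$. If $\hat c\notin C^+$, the error is infinite. Otherwise $\hat c$ is its own projection, so $\hat c\in C^-$ by Theorem 5(i), and $F(\hat c)\ge\Gamma$.

It remains to check that $J^*\le\Gamma/2$. Lemma 3(i) gives $J^*\le\zeta e^{M/4}$. In Example 1 we choose $\zeta$ small enough. In Example 2 this bound is at most $n^{-11}$, while $\Gamma\ge10^{-8}n^{-4}$ and $n\ge24$. In Example 3, $J^*=0$. ∎

The obstruction is not caused by insisting on a feasible output. Since $C^-$ and $C^+$ give the same answers, the algorithm cannot even decide whether $J^*\ge\Gamma$ or $J^*\le\Gamma/2$.

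## 4 Algorithmic Development

We now match both branches of $\rho_k$ for a general regularizer. Let $D$ be a known bound on the Frobenius norm of a minimizer $c^*$. One can always take $D=nM$. For $\eta>0$ and $y\in\mathbb R^{n\times n}$, define
$$g_\eta(y)=\min_c\Big\{\langle c,\hat\pi-y\rangle+R(c)+\frac\eta2\|c\|^2\Big\},\qquad c_\eta(y)=\mathrm{prox}_{R/\eta}\Big(\frac{y-\hat\pi}\eta\Big).$$
The minimum is attained at $c_\eta(y)$, which costs one call. By conjugate duality, $g_\eta$ is concave with $(1/\eta)$-Lipschitz gradient $-c_\eta$. Testing with $c^*$ gives
$$G_\eta(\pi):=\psi(\hat\pi)-\psi(\pi)+g_\eta(\pi)\le J^*+\frac{\eta D^2}2\qquad(\pi\in\Pi). \tag{4}$$

Our algorithms store pairs $(c,r)$ with $r\ge R(c)$, a property preserved by convex combinations. The *gap* $F(c)+r-J^*$ of a pair bounds the error of $c$. We use step sizes $\theta_j=2/(j+1)$ and the implication
$$e_j\le(1-\theta_j)e_{j-1}+\theta_j^2B\ \ (1\le j\le m)\quad\Longrightarrow\quad e_m\le\frac{4B}{m+1}, \tag{5}$$
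for $B\ge0$. It follows by multiplying by $j(j+1)$ and summing.

### 4.1 Dimension-Free Case

The first branch is attained by the classical conditional gradient method, with a proximal call in place of linear minimization.

**Theorem 7.** $\mathrm{Err}(n,M,k)\le12M^2/(k+1)$.

*Proof.* Start from $(c^0,r^0)=(0,0)$, which receives no weight because $\theta_1=1$. At step $j$ put $\pi=\pi^{c^{j-1}}$, $\eta=2\theta_j/n^2$, $s=c_\eta(\pi)$, and
$$(c^j,r^j)=(1-\theta_j)(c^{j-1},r^{j-1})+\theta_j(s,R(s)).$$
By (4), $L(s,\pi)+R(s)\le J^*+\theta_jM^2$. Since $\|c^j-c^{j-1}\|_\infty\le2\theta_jM$, (3) shows that the gaps satisfy (5) with $B=3M^2$. ∎

### 4.2 Dimension-Dependent Case

**A center for convex sets.** Fix $\sigma>0$. For a nonempty compact convex set $K\subset\mathbb R^{n\times n}$, let
$$\varphi_K(x)=e^{-\mathrm{dist}(x,K)^2/(2\sigma^2)},\qquad W(K)=\frac{\int\varphi_K}{\int\varphi_{\{0\}}},\qquad z(K)=\frac{\int x\,\varphi_K(x)\,dx}{\int\varphi_K}.$$
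The quantity $W(K)$ is a rescaled Wills functional. It is monotone in $K$ and at least one. We use two published facts.

- $W(K)\le\exp\big(\sigma^{-1}\,\mathbb E\max_{x\in K}\langle\Xi,x\rangle\big)$, where $\Xi$ has independent standard Gaussian entries (McMullen, 1991; Vitale, 1996).
- A halfspace containing the mean of a log-concave probability density has probability at least $1/e$ (Lovász and Vempala, 2007).

**Lemma 8.** *(i) If $K\subset\{\pi\in\Pi:\mathrm{KL}(\pi,\pi^c)\le\Delta/2\}$, then $W(K)\le e^{\sqrt\Delta/\sigma}$.*

*(ii) If $K'\subset K$ is nonempty, compact and convex, and $\mathrm{dist}(z(K),K')>2\sigma$, then $W(K')\le W(K)/(1+e^{-1})$.*

*Proof.* (i) For $\pi\in K$, the variational formula for relative entropy gives
$$\sqrt\Delta\,\langle\Xi,\pi\rangle\le\Delta/2+\log\langle\pi^c,e^{\sqrt\Delta\,\Xi}\rangle.$$
By Jensen's inequality, the right side has expectation at most $\Delta$. Apply the first fact.

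(ii) Choose a unit vector $u$ with $\langle u,y-z(K)\rangle\ge2\sigma$ for all $y\in K'$, and let $H=\{x:\langle u,x-z(K)\rangle\le0\}$. For $x\in H$ and $y\in K'$,
$$\|x+2\sigma u-y\|^2\le\|x-y\|^2-4\sigma^2.$$
Thus $\varphi_{K'}(x)\le e^{-2}\varphi_{K'}(x+2\sigma u)$ on $H$. Since $\varphi_K$ is log-concave, the second fact gives
$$(1-e^{-2})\int\varphi_{K'}\le\int_{H^c}\varphi_{K'}\le\int_{H^c}\varphi_K\le(1-e^{-1})\int\varphi_K.\qquad∎$$

**Reducing the gap.** Algorithm 1 keeps a set $\mathcal B$ of pairs and the compact convex set
$$K=\{\pi\in\Pi:\ L(c,\pi)+r\ge\ell\ \text{ for all }(c,r)\in\mathcal B\}.$$
Each call either permits an accelerated step or reduces $W(K)$ by a constant factor.

> **Algorithm 1** (One phase)
>
> **Input:** a pair $(\bar c,\bar r)$ with gap at most $\Delta$.
>
> **Initialize:** $S=(D^2/\Delta)^{1/3}$, $\eta=\Delta/(3D^2)$, $\sigma=\sqrt\Delta/(4S)$, $\ell=F(\bar c)+\bar r-\Delta/3$, $\mathcal B=\{(\bar c,\bar r)\}$, $x=\hat\pi$, $j=1$.
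>
> **While** $j\le\lceil9S\rceil$:
> 1. Put $z=z(K)$, $y=(1-\theta_j)x+\theta_jz$ and $c=c_\eta(y)$.
> 2. Add $(c,R(c))$ to $\mathcal B$ and update $K$.
> 3. If $K=\emptyset$, return a minimizer of $F(c)+r$ over $\mathrm{conv}\,\mathcal B$.
> 4. Let $z'$ be the projection of $z$ onto $K$. If $\|z'-z\|\le2\sigma$, *accept* the step: $x\leftarrow(1-\theta_j)x+\theta_jz'$ and $j\leftarrow j+1$.
>
> **Return** $(\bar c,\bar r)$.

**Lemma 9.** *Algorithm 1 makes at most $22S+2$ calls and returns a pair with gap at most $2\Delta/3$.*

*Proof.* By (2), the initial set is $K=\{\pi\in\Pi:\mathrm{KL}(\pi,\pi^{\bar c})\le\Delta/3\}$. Lemma 8(i) gives $W(K)\le e^{4S}$. By Lemma 8(ii), at most $4S/\log(1+e^{-1})\le13S$ steps are rejected. At most $9S+1$ are accepted, and at most one empties $K$. This proves the bound on calls.

Suppose $K$ becomes empty. The minimax theorem gives
$$\min_{(c,r)\in\mathrm{conv}\,\mathcal B}\{F(c)+r\}=\max_{\pi\in\Pi}\min_{(c,r)\in\mathcal B}\{L(c,\pi)+r\}<\ell,$$
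so the gap has decreased by at least $\Delta/3$.

Otherwise, consider an accepted step from $x$ to $x'$. The tangent of $g_\eta$ at $y$ is
$$A(\pi)=\langle c,\hat\pi-\pi\rangle+R(c)+\tfrac\eta2\|c\|^2.$$
The function $\Phi=\psi(\hat\pi)-\psi+A$ is concave on $\Pi$. It satisfies $\Phi(x)\ge G_\eta(x)$, and $\Phi(z')\ge\ell$ because $z'\in K$. Since $\|x'-y\|\le2\theta_j\sigma$, smoothness of $g_\eta$ yields
$$G_\eta(x')\ge\Phi(x')-\frac{2\theta_j^2\sigma^2}\eta\ge(1-\theta_j)G_\eta(x)+\theta_j\ell-\frac{2\theta_j^2\sigma^2}\eta.$$
We have $\sigma^2/\eta=3\Delta S/16$. After $\lceil9S\rceil$ accepted steps, (5) therefore gives $\ell-G_\eta(x)\le\Delta/6$. By (4), $G_\eta(x)\le J^*+\Delta/6$. Hence $J^*\ge\ell-\Delta/3$, so the input pair already has gap at most $2\Delta/3$. ∎

**Theorem 10.** *If (1) has a minimizer with $\|c^*\|\le D$, then $k\ge1$ calls suffice for error at most $200^3D^2/k^3$. No entrywise bound is needed.*

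*Proof.* First compute $c=c_1(\pi^0)$, where $\pi^0$ is the plan of the zero cost and $\eta=1$. By (3) and (4),
$$J(c)\le G_1(\pi^0)\le J^*+D^2/2.$$
Then run Algorithm 1 with $\Delta_i=(2/3)^iD^2$ for $i=0,1,\dots$. Phase $i$ has $S_i=(3/2)^{i/3}\ge1$ and takes at most $24S_i$ calls. The first call and phases $0,\dots,i$ together take at most $200S_i$ calls. If phase $i$ is the first that does not finish within the budget, then $k\le200S_i$. Its input has gap at most $\Delta_i=D^2/S_i^3\le200^3D^2/k^3$. ∎

## 5 Optimal Rates

### 5.1 General Data

**Theorem 11.** *For all $M>0$ and $1\le k\le n^2/1200$,*
$$\min\{1,\rho_k\}\ \lesssim\ \mathrm{Err}(n,M,k)\ \lesssim\ \rho_k.$$

*Proof.* Combine Corollary 6, Theorem 7, and Theorem 10 with $D=nM$. ∎

Consequently, for a small absolute constant $\kappa$ and $M^2/n^4\le\delta\le\kappa\min\{1,M^2\}$, the number of calls needed for accuracy $\delta$ is
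$$\Theta\Big(\min\Big\{\frac{M^2}\delta,\ \Big(\frac{n^2M^2}\delta\Big)^{1/3}\Big\}\Big).$$

This separates inverse from forward OT. Take $M=1$ and $\delta=n^{-4}$. Sinkhorn's algorithm contracts at a rate depending only on $M$ (Franklin and Lorenz, 1989), so the forward problem takes $O(\log n)$ sweeps. The inverse problem takes $\Theta(n^2)$ projections in the worst case. The same instances show that a uniform linear rate $\mathrm{poly}(n)(1-\lambda)^k$ must have $\lambda=O(n^{-2}\log n)$.

The lower bound applies directly to the matrix scaling algorithm of Ma et al. (2020) and to the projected method of Bao et al. (2026). The block coordinate variant of Ma et al. uses an exact minimization in $c$. For that variant, our bound concerns the total number of proximal calls used to implement these minimizations.

### 5.2 Exact Data

Call an instance *exact* if $R$ is the indicator of a set $C$ and $J^*=0$.

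**Theorem 12.** *On exact instances, the optimal deterministic error after $k\ge1$ calls is $\asymp M^2/k$ for $M^2\le k\le n/48$. For every $k$, it is $\lesssim nMe^{-k/(5n)}$.*

*Proof.* The first claim follows from Corollary 6 and Theorem 7. For the second, let $P$ be the set of matrices in $[-M,M]^{n\times n}$ of the form $\alpha_i+\beta_j-\log\hat\pi_{ij}$. This known polytope has dimension at most $2n-1$ and meets $C$, and $F$ vanishes on it. One projection gives the value and a subgradient of $\mathrm{dist}(\cdot,C)$, which is at most $2nM$ on $P$.

For a convex function of oscillation $B$ on an $N$-dimensional convex body, the center of gravity method finds a query point with error $\lesssim B(1-1/e)^{k/N}$ (Bubeck, 2015, Theorem 2.1). Apply it to $\mathrm{dist}(\cdot,C)$ on $P$, output the projection of the best query point, and use that $F$ is 2-Lipschitz. ∎

For a general constraint, the same method applied to $F+2\,\mathrm{dist}(\cdot,C)$ on the cube gives error $\lesssim nMe^{-k/(3n^2)}$. Thus the range $k\lesssim n^2$ in Theorem 11 cannot be extended for constraints by more than a logarithmic factor.

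## 6 Conclusion

When prior knowledge about the cost is supplied through a proximal map, the optimal rate for inverse OT is $M^2/k$ up to about $n$ calls and $n^2M^2/k^3$ from there to about $n^2$ calls. In this model, the bound $D^2/k$ can be improved to $D^2/k^3$ and no further. Matching the cost of one forward OT requires additional structure in the regularizer or the data.

Two questions remain open. One is the exact logarithmic factor beyond $n^2$ calls. The other is whether Theorem 11 holds for randomized algorithms throughout its range. Appendix A gives a partial answer.

## Appendix A. Randomized Algorithms

A random query may correlate with later vertices of the simplex in Theorem 5. To absorb these correlations we thicken the vertices by decreasing amounts, a geometric version of the offsets of Nemirovski (1994). The exponent 17 below is not optimized.

**Theorem 13.** *There is an absolute constant $\kappa$ such that the following holds for $n\ge\kappa k^{17}$ and $M>0$. Every randomized algorithm with $k$ calls has an exact instance on which its error is $\gtrsim\min\{1,M^2/k\}$ with probability at least $1/2$.*

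*Proof.* **The instance.** Put $T=k+2$. Use Example 3 with $q=\lceil\kappa_1T^2\rceil$ for a large absolute constant $\kappa_1$, so that $h=8d\asymp T^4$. Set
$$\varrho=\frac h{8T^{3/2}},\qquad\tau=\frac1{4T},\qquad b=256hT^{3/2},\qquad\gamma=\frac\tau{2Tb}.$$
Let $u_1,\dots,u_T\in\mathcal U$ have independent uniform $\pm1$ coefficients. Independently, let $v_1,\dots,v_T$ be a uniformly random orthonormal system in $\mathcal V$. For $t\le T$ put
$$X_t=\{x\in\mathcal U:\|x\|_\infty\le1,\ \|x-u_t\|_1\le(T+1-t)\varrho\},\qquad y_t=b\big(v_1+\dots+v_{t-1}+\tfrac12v_t\big).$$
Put $X_{T+1}=\{0\}$ and $y_{T+1}=b(v_1+\dots+v_T)$. With $\mathbb B$ the unit Frobenius ball and $\tau_t=(T+2-t)\tau\le1/2$, define
$$Z_t=X_t+y_t+\tau_t\mathbb B,\qquad C_t=\mathrm{conv}(Z_1\cup\dots\cup Z_t).$$
The set $C_{T+1}$ has diameter at most $\Lambda=2b\sqrt T$.

The constraint is $C=aC_{T+1}$, where $a=\min\{M/2,\sqrt T\}$. For large $\kappa$ we have $\|y_t\|_\infty\le b\sqrt{T/n}\le1/2$, so $C\subset[-M,M]^{n\times n}$. The instance is exact because $ay_{T+1}\in C\cap\mathcal V$.

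Divide the queries and the output by $a$, and label them $z_2,\dots,z_T$. Consider the run in which $z_t$ is answered by its projection onto $C_t$. We show that, with high probability, these are also the projections onto $C_{T+1}$. The run then coincides with the true one.

**Two likely events.** Fix $t$ and condition on the algorithm's randomness and on $(u_i,v_i)_{i<t}$. This fixes $z=z_t$. If $z\in C_{t-1}$ there is nothing to prove. Otherwise, let $\xi$ be the unit vector pointing to $z$ from its projection onto $C_{t-1}$. Let $z^\perp$ be the component of $z$ in $\mathcal V\cap\{v_1,\dots,v_{t-1}\}^\perp$. Write $H_X$ for the support function of a set $X$. We need
$$H_{X_s}(\xi)\le H_{X_t}(\xi)\quad(s>t),\qquad|\langle z^\perp,v_j\rangle|\le\gamma\|z^\perp\|\quad(j\ge t). \tag{6}$$
By Chebyshev's inequality, the second part fails with probability at most $T/(\gamma^2(d'-T))$.

For the first part, we use a consequence of the bounded differences inequality (McDiarmid, 1989). For $A\subset\{\pm1\}^d$ and a uniform sign vector $u$,
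$$\mathbb P(A)\,\mathbb P\big(\mathrm{dist}_{\rm Hamming}(u,A)\ge m\big)\le e^{-m^2/d}.$$
Given $s\le T$, let $A$ consist of the sign vectors that, used in place of $u_s$, would not decrease $H_{X_s}(\xi)$. Put $\beta=e^{-d/(512T^3)}$. The event $\mathbb P(A)\le\beta$ has probability at most $\beta$ over $u_s$. Outside this event, $u_t$ is within Hamming distance $\varrho/16$ of $A$ except with probability $\beta$.

That distance corresponds to $\ell_1$ distance $\varrho$, and the radius of $X_t$ exceeds that of $X_s$ by at least $\varrho$. Hence $H_{X_s}(\xi)\le H_{X_t}(\xi)$. For $s=T+1$, use $A=\{u:\langle\xi,u\rangle\ge0\}$, which has probability at least $1/2$. Since $\gamma^{-2}\asymp T^{15}$, a union bound shows that (6) holds for all $t$ with probability at least $3/4$, if $\kappa_1$ and then $\kappa$ are large.

**The projection is unchanged.** Assume (6) and $z\notin C_t$. Let $\xi'$ be the unit vector pointing to $z$ from its projection onto $C_t$. That projection maximizes $\langle\xi',\cdot\rangle$ over $C_t$, so it has the form $w'+\bar\tau'\xi'$, where
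$$w'=\sum_{i\le t}\lambda_i(x_i+y_i),\qquad\bar\tau'=\sum_{i\le t}\lambda_i\tau_i,\qquad x_i\in X_i,$$
for convex weights $\lambda_i$. Write the projection onto $C_{t-1}$ in the same way as $w+\bar\tau\xi$. Then $z=w+\ell\xi=w'+\ell'\xi'$ with $\ell,\ell'>0$. Optimality of the two projections gives
$$\langle\xi',w\rangle+\bar\tau\le\langle\xi',w'\rangle+\bar\tau',\qquad\langle\xi,w'\rangle+\bar\tau'\le\langle\xi,w\rangle+\bar\tau+\lambda_t\Lambda.$$
Adding these yields $\frac12(\ell+\ell')\|\xi-\xi'\|^2\le\lambda_t\Lambda$. With $\vartheta=\lambda_t/\ell'$, we obtain $\|\xi-\xi'\|^2\le2\vartheta\Lambda$. Each $H_{X_s}$ is $\sqrt h$-Lipschitz, so for $s>t$,
$$H_{X_s}(\xi')-H_{X_t}(\xi')\le2\sqrt{2h\vartheta\Lambda}\le\frac\tau2+\frac{4h\vartheta\Lambda}\tau=\frac\tau2+\frac{\vartheta b^2}8.$$

Next, $\langle w',y_s-y_t\rangle=\lambda_tb^2/4$ and $\|z^\perp\|\le\ell'+\lambda_tb/2$. Since $\xi'=(z-w')/\ell'$, (6) gives
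$$\langle\xi',y_s-y_t\rangle\le Tb\gamma\Big(1+\frac{\vartheta b}2\Big)-\frac{\vartheta b^2}4\le\frac\tau2-\frac{\vartheta b^2}8.$$
Together with $\tau_s-\tau_t\le-\tau$, the last two displays imply $H_{Z_s}(\xi')\le H_{Z_t}(\xi')$. Thus the projection onto $C_t$ is also the projection onto $C_{T+1}$. In particular, a feasible output lies in $aC_T$.

**The error.** Let $U=\mathrm{sign}(u_1+\dots+u_T)$, taken entrywise. Khintchine's inequality gives $\mathbb E\langle U,u_t\rangle\ge h/\sqrt{2T}$. By Hoeffding's inequality, $\langle U,u_t\rangle\ge h/(2\sqrt T)$ for all $t$, except with probability $Te^{-d/(50T)}\le1/4$. On this event, every $c\in aC_T$ satisfies
$$\langle U,c\rangle\ge a\Big(\frac h{2\sqrt T}-T\varrho-\frac{\sqrt h}2\Big)\ge\frac{ah}{4\sqrt T}.$$
Lemma 3(ii), applied to $aU/(8\sqrt T)$, gives $F(c)\ge pha^2/(64T)\gtrsim\min\{1,M^2/k\}$. Averaging over the instance finishes the proof. ∎

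The cubic rate is optimal even for linearly parametrized costs with a norm bound. The proof adapts the rotation invariance argument for matrix-vector queries (Sun et al., 2019; Braverman et al., 2020).

**Theorem 14.** *There is an absolute constant $\kappa>0$ such that the following holds for $1\le k\le\kappa n^2$ and $D>0$. For every randomized algorithm with $k$ calls, there are $\hat\pi$ and a ball $C$ of an affine subspace, with $C\subset\{\|c\|\le D\}$, on which its error is $\gtrsim\min\{D^2/k^3,\,1/\log(k+1)\}$ with probability at least $1/2$.*

*Proof.* Use Example 1 with $d\asymp k$ a sufficiently large multiple of $k$, and keep only $d$ light patterns. Fix $f\in\mathcal U$ with
$$\|f\|=a=\min\big\{\kappa_1D/\sqrt d,\ d/\sqrt{\log 2d}\big\},$$
where $\kappa_1$ is a small absolute constant. Let $E$ be a uniformly random subspace of $\mathcal U+\mathcal V$ of dimension $d$ or $d-1$, and put $C=f+\{w\in E:\|w\|\le D/2\}$.

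If $\dim E=d$, then $E$ is the graph of $G_2G_1^{-1}:\mathcal U\to\mathcal V$ for independent standard Gaussian matrices $G_1,G_2$. The variable $\|G_2G_1^{-1}f\|^2$ has the law of $a^2\chi^2_d/\chi^2_1$, with independent numerator and denominator. For small $\kappa_1$, the set $C$ therefore meets $\mathcal V$ with probability at least $0.9$. In that case $J^*\le\zeta e^D$ by Lemma 3(i), and this can be made arbitrarily small.

If $\dim E=d-1$, the line in $\mathcal U$ orthogonal to $E$ is uniformly distributed. With probability at least $0.9$, it contains a unit vector $\xi$ with
$$\langle\xi,f\rangle\ge\kappa_2a/\sqrt d,\qquad\|\xi\|_\infty\le\kappa_2^{-1}\sqrt{\log(2d)/d},$$
for an absolute constant $\kappa_2>0$. Apply Lemma 3(ii) to $\kappa_2a\xi/(2\sqrt d)$. Since $p\ge1/(64d)$, we get $F\ge\Gamma:=\kappa_2^2a^2/(256d^2)$ on $C$.

We next show that $k+1$ calls cannot distinguish the two cases. A call can be simulated by one multiplication by the orthogonal projector onto $E$. We may assume that each new input $z$ is a unit vector of $\mathcal U+\mathcal V$ orthogonal to all earlier inputs and answers, because the projector is known on their span.

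After $t$ multiplications, rotation invariance shows that the unexplored part of $E$ is a uniform subspace of dimension $d-t$ or $d-t-1$ in a space of dimension $2(d-t)$. The next answer is $\beta z+\sqrt{\beta(1-\beta)}\,u$. Here $u$ is a uniform unit vector in the remaining directions, independent of $\beta$. The law of $\beta$ is
$$\mathrm{Beta}\Big(\frac{d-t}2,\frac{d-t}2\Big)\quad\text{or}\quad\mathrm{Beta}\Big(\frac{d-t-1}2,\frac{d-t+1}2\Big).$$
These laws lie at parameter distance $1/2$ in a one-parameter exponential family. The second derivative of its log-partition function is a sum of two trigamma values, hence $O(1/d)$. Their relative entropy is therefore $O(1/d)$. By the chain rule and Pinsker's inequality, the two transcripts have total variation distance $O(\sqrt{k/d})\le0.1$.

Use the extra call to test the event that $\hat c\in C$ and $F(\hat c)<\Gamma$. It has probability at most $0.1$ when $\dim E=d-1$, hence at most $0.2$ when $\dim E=d$. In the latter case $J^*\le\Gamma/2$ with probability at least $0.9$, so the error is at least $\Gamma/2$ with probability at least $0.7$. Averaging over $E$ proves the theorem. ∎
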